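# One Reduction for the Synthesis and Refinement of Rule Strengths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta proved that fitting the strengths of uncertain rules exactly to a set of tests is NP-hard for shallow, tree-shaped rule bases with two premises per rule. Strengths are multipliers in [0,1], premises are combined by MIN, and conclusions are integrated by MAX or by probabilistic sum. For MAX, he also proved that hardness persists when arbitrarily accurate estimates are supplied and only a small improvement is requested.

We derive all these statements, for both integrators, from one short lemma. The construction adapts the set splitting reduction of Pitt and Valiant. Our estimate fails just one test, and any decrease in that error that keeps the other tests satisfied reveals a splitting.

## 1. INTRODUCTION

### The problem in practice

An expert may supply the right rules with slightly wrong strengths. It is natural to try to repair the numbers automatically, using cases whose answers are known. The main theorem of Valtorta's thesis [1987] says that, unless P = NP, no efficient procedure always succeeds, however good the expert's numbers are.

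### A methodology

The thesis uses separate constructions for synthesis with MAX, synthesis with probabilistic sum, and refinement. Each has tests that force real strengths to take discrete values. For probabilistic sum, this requires solving a pair of cubic equations. A further argument handles small improvements by iterating them. The thesis credits Loveland with an earlier hardness proof for unrestricted trees.

The proof below does not force all strengths to be discrete. It asks only which of them equal 1. Both integrators return 1 exactly when some argument is 1, so they need no separate treatment. Moreover, "less than 1" can be represented by a number as close to 1 as we please, so refinement needs no separate construction.

Several ingredients are borrowed. The use of one test per element and one per set comes from the reduction of Pitt and Valiant [1988] for two-term DNF and two-clause CNF; see also [Blum and Rivest, 1992]. Pairs of strengths tied together by a MIN test, and rounding at the midpoint, appear in the thesis. Adding a dummy element to every constraint to create a near-solution is folklore. The contribution here is to combine them so that one lemma covers real strengths, both integrators, close estimates, and small improvements.

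Later work on rule bases includes [Valtorta, 1989; 1991] and [Ling and Valtorta, 1991]. Valtorta and Loveland [1992] treat belief networks. I have not examined the proofs in those papers. My comparison is with the thesis, which contains the only proof of the whole theorem that I have seen.

### Summary of results

The following hold for both integrators, on trees of fixed depth with two premises per rule. As in the thesis, strengths lie in the closed interval [0,1], tests must be met exactly, and any number of rules may share a conclusion.

| Statement | Here | In the thesis |
|---|---|---|
| Synthesis is NP-hard, and NP-complete for 0/1 strengths. | Theorem 3.2 | Theorems 5.1–5.3 and the Observation after them |
| It is NP-hard to come closer than 1/2 to correct strengths. | Theorem 4.1 | Theorem 8.1 |
| Refinement from estimates within ε is NP-hard for every ε > 0. | Theorem 5.1 | Theorem 9.4 (MAX) |
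| So is lowering one error, by however little, without raising another. | Theorem 5.1 | Theorem 9.5 (MAX, fixed improvement) |

Figure 1.4 of the thesis lists the probabilistic-sum versions of the refinement results as conjectures. They are proved here, but I make no claim of priority for them.

### Organization of the paper

Section 2 fixes the model. Section 3 gives the construction and the lemma, and settles synthesis. Sections 4 and 5 apply the same lemma to approximation and refinement.

## 2. MODELING

Every proposition has a *certainty factor* (CF) in [0,1]. A rule takes the MIN of the CFs of its premises and multiplies it by the rule's strength, or *attenuation*, also in [0,1]. The contributions of rules with the same conclusion are merged by an *integrator* ⊕, which is one of

$$\max_i z_i \quad\text{(MAX)},\qquad\qquad 1-\prod_i(1-z_i)\quad\text{(probabilistic sum)}.$$

Both take values in [0,1], ignore arguments equal to 0, and return a lone argument unchanged. We need only one further property, which is evident from the formulas:

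$$\bigoplus_i z_i=1\quad\text{if and only if}\quad z_i=1\text{ for some } i. \tag{$*$}$$

We consider rule bases whose inference net is a tree. A *test* gives rational CFs for the inputs and a desired rational CF for the output. The *error* of an assignment of attenuations on a test is the absolute difference between the computed and desired outputs. An assignment is *correct* if all its errors are zero. The *distance* between two assignments is the largest absolute difference between corresponding attenuations.

A search problem is called NP-hard if a polynomial-time algorithm for it would imply P = NP. The algorithm returns rational attenuations, and it need work only on instances that satisfy the stated promise.

The theorems rely on one outside result, the NP-completeness of the following problem [Lovász, 1973; Garey and Johnson, 1979, problem SP4].

**Problem name.** Set Splitting.

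**Problem instance.** A set $V=\{1,\dots,n\}$ and a nonempty family $H$ of nonempty subsets of $V$.

**Question.** Does some $R\subseteq V$ *split* $H$, in the sense that each $E\in H$ meets both $R$ and $V\setminus R$?

## 3. THE INCOMPLETE CASE

### The construction

Given $(V,H)$, form the following rule base.

- For $i\in V\cup\{0\}$: IF $X_i$ THEN $P$ WITH ATTENUATION $a_i$.
- For $v\in V$: IF $Y_v$ THEN $Q$ WITH ATTENUATION $b_v$.
- IF $P$ & $Q$ THEN $G$ WITH ATTENUATION $c$.

The net is one MIN above two integrators. If every rule must have exactly two premises, give each one-premise rule a new input of its own, with CF 1 in all tests. Every attenuator then follows a two-input MIN, and no output changes. All our arguments also hold if $c$ is fixed at 1.

Write $a(S)=\bigoplus_{i\in S}a_i$ and $b(T)=\bigoplus_{v\in T}b_v$. Give CF 1 to the $X_i$ with $i\in S$ and the $Y_v$ with $v\in T$, and CF 0 to the other $X_i$ and $Y_v$. The output is then $c\min(a(S),b(T))$.

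Fix a rational $\alpha$ with $0\le\alpha<1$. We use the following $n+|H|+1$ tests, which can be written down in polynomial time:

$$c\,\min(a_v,\;b_v)=\alpha\qquad\text{for each } v\in V, \tag{1}$$

$$c\,\min\big(a(E\cup\{0\}),\;b(E)\big)=1\qquad\text{for each } E\in H, \tag{2}$$

$$c\,\min\big(a_0,\;b(V)\big)=\alpha. \tag{3}$$

**Lemma 3.1.** For either integrator:

(a) If $H$ can be split, there is a correct assignment with all values in $\{\alpha,1\}$.

(b) Suppose an assignment with values in [0,1] satisfies (1) and (2), and its output on test (3) is less than 1. Then every $E\in H$ contains elements $u$ and $v$ with $a_u=1$ and $a_v=\alpha$.

**Proof.** (a) Let $R$ split $H$. Put $c=1$ and $a_0=\alpha$. Put $(a_v,b_v)=(1,\alpha)$ for $v\in R$, and $(a_v,b_v)=(\alpha,1)$ otherwise. Then (1) holds. Every $E$ meets $R$ and its complement, so (∗) gives $a(E\cup\{0\})=b(E)=b(V)=1$. Hence (2) and (3) hold.

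(b) Fix $E\in H$. Test (2) forces $c=a(E\cup\{0\})=b(E)=1$. By (∗), some $v\in E$ has $b_v=1$, and (1) then gives $a_v=\alpha$. Also $b(V)=1$, so the output on (3) is $a_0$, and therefore $a_0<1$. Applying (∗) to $a(E\cup\{0\})=1$ now gives some $u\in E$ with $a_u=1$.

(End of proof)

Every correct assignment meets the hypothesis of (b). Under that hypothesis, $H$ is split by the set

$$R=\{v\in V: a_v>(1+\alpha)/2\}. \tag{4}$$

This also gives a uniform way to prove a search problem NP-hard. It suffices to show that, when $H$ can be split, the promise holds and every valid answer yields a splitting through (4). For then we can decide Set Splitting: run the supposed algorithm up to its time bound, and accept exactly when it returns an assignment for which (4) splits $H$.

### Synthesis of attenuations

**Problem name.** Synthesis.

**Problem instance.** A tree-shaped rule base of bounded depth, with at most two premises per rule; a set of tests.

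**Question.** Does a correct assignment exist?

**Theorem 3.2.** For either integrator, Synthesis is NP-hard with attenuations in [0,1], and NP-complete with attenuations in {0,1}.

**Proof.** Take $\alpha=0$. By Lemma 3.1, a splitting gives a correct 0/1 assignment, and any correct real assignment gives a splitting. This proves both hardness claims.

A 0/1 assignment can be guessed and checked in polynomial time. Exact arithmetic suffices, because the denominator of each value in the tree divides the product of the denominators of the inputs below it.

(End of proof)

**Observation.** The thesis's reduction for probabilistic sum happens to use a tree with only one rule concluding $Q$. Its theorem does not require this, but (∗) shortens that reduction too.

As in the thesis, start from positive one-in-three satisfiability: given triples of variables, can exactly one variable in each triple be made true? This is NP-complete [Garey and Johnson, 1979, problem LO4]. For each triple $C$ and each $s\in\{1,1/2\}$, give CF $s$ to the $X_v$ with $v\in C$, CF 0 to the other $X_v$, and CF 1 to the lone $Y$. Require output $s$.

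The test with $s=1$ says that $b=c=1$ and that some $u\in C$ has $a_u=1$. The other test then says that $\prod_{v\in C}(1-a_v/2)=1/2$. The factor for $u$ is already $1/2$, so this holds exactly when the other two attenuations are 0.

## 4. APPROXIMATIONS

**Problem name.** Closer Estimate, with parameter $\varepsilon$.

**Problem instance.** A Synthesis instance; an assignment promised to be at distance at most $\varepsilon$ from a correct one.

**Question.** Find an assignment at distance less than $\varepsilon$ from some correct one.

**Theorem 4.1.** For either integrator and every rational $\varepsilon\in(0,1/2]$, Closer Estimate is NP-hard, even if all the given attenuations equal $1-\varepsilon$.

**Proof.** Take $\alpha=1-2\varepsilon$, so that $1-\varepsilon$ is the midpoint of $\alpha$ and 1. If $H$ can be split, the promise holds by Lemma 3.1(a). By part (b), any correct assignment has an $a_u=1$ and an $a_v=\alpha$ in each $E$. Changes smaller than $\varepsilon$ leave the first above the midpoint and the second below it. Hence (4), applied to any valid answer, splits $H$.

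(End of proof)

For $\varepsilon=1/2$ the estimate carries no information. This case is the thesis's theorem on approximate synthesis.

## 5. REFINEMENT

**Problem names.** Refinement and Improvement, with parameters $\varepsilon>0$ and $q>0$.

**Problem instance.** A Synthesis instance; an assignment $g$, called the *estimate*.

**Question (Refinement).** Is there a correct assignment within distance $\varepsilon$ of $g$?

**Question (Improvement).** Is there an assignment within distance $\varepsilon$ of $g$ that raises no error, and that lowers some nonzero error either by at least $q$ or to zero?

In the search versions, a correct assignment within $\varepsilon$ of $g$ is promised, and an assignment answering the question must be produced. The thesis calls the two versions of Refinement ERD and ER, and the search version of Improvement AER.

**Theorem 5.1.** For either integrator and all $\varepsilon,q>0$, Refinement and Improvement are NP-hard, in both their decision and search versions. They remain so if we accept any assignment, at any distance from $g$, that raises no error and strictly lowers one.

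**Proof.** Choose a rational $\alpha\in[0,1)$ with $1-\alpha\le\varepsilon$. Let $g$ be the assignment

$$c=a_0=1,\qquad a_v=\alpha,\quad b_v=1\qquad(v\in V).$$

It satisfies (1) and (2), and its output on (3) is 1 instead of $\alpha$.

If $H$ can be split, Lemma 3.1(a) gives a correct assignment. Both this assignment and $g$ take values in $\{\alpha,1\}$, so they are within $\varepsilon$ of each other. Thus the promise holds, and the correct assignment answers every version of the question.

Conversely, an assignment that answers any version still satisfies (1) and (2), and has a smaller error than $g$ on (3). Its output on (3) is therefore less than 1. By Lemma 3.1(b), the set (4) splits $H$.

(End of proof)

**Example 5.1.** Let $H=\{\{1,2\},\{2,3\}\}$ and $\alpha=.9$, with $c=1$.

| | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|---|
| estimate | 1 | .9 | .9 | .9 | 1 | 1 | 1 |
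| correct, from $R=\{2\}$ | .9 | .9 | 1 | .9 | 1 | .9 | 1 |

The estimate relies on $a_0=1$ to pass both tests (2). Once $a_0$ is lowered at all, passing (1) and (2) requires a splitting.

(End of example)

## 6. CONCLUSION

### Assessment of results

One construction with one parameter replaces the thesis's three constructions, its analysis of cubic equations, and its iteration argument. All test inputs in this construction are 0 or 1, and the instance does not depend on the requested improvement $q$. The hardness proofs apply unchanged to any integrator with the properties listed in Section 2.

The argument relies on two features of the thesis's model: attenuations may equal 1, and a satisfied test may not acquire any error. It says nothing about refinement that trades error on one test against error on another. The thesis's separate results on perfect experts, chains, graphs, and prescribed principal paths are not treated here.
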